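# FN-POOL: Nearly Round-Optimal Newton-Type Federated Learning via Pooled Hessian Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

FN-NOW is a federated Newton method that uses rank-$d$ Hessian approximations and sends $O(D)$ numbers per round in dimension $D$. Its local linear rate requires the clients to share a minimizer, and their Hessian dissimilarity $\Gamma$ to be smaller than the strong convexity constant. We remove both conditions while keeping the order of its message size and client memory. For regularization $\lambda$, approximation error $\rho$ and $d\le\sqrt D$, our method FN-POOL needs
$$\tilde O\big(1+\sqrt{\rho/\lambda}+(d^2/D)^{1/5}(\Gamma/\lambda)^{2/5}\big)$$
rounds. On low-rank problems this improves the $\sqrt{\Gamma/\lambda}$ rate of the best similarity-based methods. More generally, we determine up to logarithms the number of aggregation rounds needed for quadratic losses, for every profile of client Hessian eigenvalues and every $\Gamma$. If only the trace $\tau$ of the global Hessian is bounded, the answer is $(\tau^2/\lambda^2D)^{1/5}$, polynomially below the optimal gradient complexity $(\tau/\lambda)^{1/3}$.

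## 1 Introduction

Curvature can shorten federated learning (FL), but a Hessian does not fit in a message of gradient size. FN-NOW (Anonymous) therefore keeps curvature on the clients. Each client inverts a Nyström approximation of its own Hessian, and the server averages the resulting directions.

An average of local Newton directions need not vanish at the global minimizer, so the main theorem of FN-NOW covers only nearly identical clients. The alternatives have their own costs. Similarity-based methods pay $\sqrt{\Gamma/\lambda}$ rounds, and methods that learn Hessian directions pay one round per direction. *How many rounds of gradient-sized messages does low-rank curvature actually require?*

We show that one round can precondition about $\sqrt D$ directions. The server never learns these directions. It stores a small two-sided sketch of the pooled approximations and reaches the directions through aggregated matrix–vector products. Our contributions are the following.

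- We prove the FN-NOW error recursion with an arbitrarily small linear coefficient and no assumption on heterogeneity, and we count the rounds it costs (Theorems 1 and 2).
- We characterize the round complexity of quadratic problems for every client eigenvalue profile and every similarity level (Theorem 3).
- We do the same when only a Schatten $p$-norm of the global Hessian is bounded, for every $0<p\le2$ (Theorem 4).

## 2 Related Work

**Federated second-order optimizers.** DiSCO (Zhang & Xiao, 2015) attains $\tilde O(\sqrt{\Gamma/\lambda})$ rounds on quadratics, and Kovalev et al. (2022) attain it on general losses. Sokolov et al. (2026) apply optimal inexact second-order acceleration under similarity. SHED (Dal Fabbro et al., 2024) and FedNS (Li et al., 2024) upload $D$ numbers per Hessian direction. FLeNS (Gupta et al., 2024) already uploads two-sided sketches, but does not establish the trade-off studied here.

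**Centralized spectral and sketching methods.** Liu et al. (2023) minimize quadratics with $\tilde O(\min_k\{k+\sqrt{\lambda_k/\lambda}\})$ gradients, where $\lambda_k$ is the $k$-th Hessian eigenvalue. They prove this optimal under Schatten bounds.

The closest precursor of our solver is iterative dual random projection (Zhang et al., 2014; Wang et al., 2017). We take its sketched dual preconditioner, but use it at a freely chosen spectral level and with inexact Hessians. We also borrow block-diagonal saddle-point preconditioning (Silvester & Wathen, 1994), nested sketches (Dereziński et al., 2025), and inexact Newton steps (Dembo et al., 1982).

**Lower bounds.** Arjevani & Shamir (2015) prove multi-round bounds under a span condition. Dereziński et al. (2026) and Shamir (2026) treat matrix–vector oracles. FN-POOL lies outside these models, so we prove the communication bound we need from scratch. The argument adapts pointer chasing (Nisan & Wigderson, 1993) and density restoration (Göös et al., 2017; Mao et al., 2024).

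## 3 Preliminaries

**Federated learning.** There are $m$ clients with weights $p_j>0$ summing to one. They seek the minimizer $w^*\in\mathbb R^D$ of
$$F(w)=f(w)+\tfrac\lambda2\|w\|^2,\qquad f=\sum_jp_jf_j .$$
In a *round*, the server broadcasts, each client replies with $O(D)$ numbers, and the server receives the sum of the replies. All parties can read shared random bits. The symbols $\tilde O,\tilde\Theta$ hide polylogarithmic factors, and $C$ denotes large absolute constants.

**The FN-NOW guarantee.** With the constants of Assumptions 1 and 2 below, Theorem 1 of Anonymous states
$$\|w^{t+1}-w^*\|\le P\|w^t-w^*\|+\tfrac{3M}{2\upsilon}\|w^t-w^*\|^2 .$$
For step size $\eta\in(0,1]$ and Nyström error $\rho$, its coefficient satisfies $P\ge1-\eta+\eta(\Gamma/\upsilon+\rho/\lambda)$. Thus $P<1$ forces $\Gamma<\upsilon$ and $\rho<\lambda$.

Its proof also uses $\|\nabla F-\nabla F_j\|\le\epsilon_B\|\nabla F\|$ along the iterates, where $F_j=f_j+\frac\lambda2\|\cdot\|^2$. In the limit this gives $\nabla F_j(w^*)=0$ for every $j$.

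## 4 Methodology

### 4.1 Problem Formulation

At the initial point $w^0$, client $j$ chooses a surrogate $A_j\succeq0$ for $\nabla^2f_j(w^0)$. It may be a Nyström approximation with any sampling rule. For convex $f_j$, it may also be the Hessian itself, accessed through products. Define
$$A=\sum_jp_jA_j,\qquad d_\gamma=\operatorname{tr}A(A+\gamma I)^{-1},\qquad d'_\gamma=\operatorname{tr}A^2(A^2+\gamma^2I)^{-1},$$
and let $\rho\ge\|\nabla^2f(w^0)-A\|$. The sketch handles curvature above the level $\gamma$, and acceleration handles the rest.

### 4.2 Pooled Hessian with a Two-Sided Sketch

Let $S\in\mathbb R^{D\times s}$ have shared independent entries $\pm s^{-1/2}$. The matrix
$$W=S^\top AS=\sum_jp_jS^\top A_jS$$
is linear in the surrogates. It can therefore be aggregated in $\lceil s^2/D\rceil$ rounds, however different the clients are.

### 4.3 Inverse Hessian with a Saddle-Point System

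For $H=\nabla^2F(w)$, $x,y\in\mathbb R^D$ and $r=x-y$, put
$$\mathcal G(x,y)=\Big(\tfrac1\gamma(Hx-Ar),\ \ r-S(W+\gamma I)^{-1}S^\top Ar\Big).\tag{1}$$
One round supplies $Hx$ and $Ar$, and so evaluates $\mathcal G$. Appendix B identifies $\mathcal G$ as a preconditioned saddle-point form of the Newton system.

**Algorithm 1 (FN-POOL).** Set $\alpha=\upsilon/(4000\gamma)$, $\beta=1-\sqrt\alpha$ and $\kappa=(L+\gamma)/\upsilon$. Aggregate $W$ once. For $t=0,1,\dots$, given a tolerance $P_t$:

1. Aggregate $g=\nabla F(w^t)$. Use $H=\nabla^2F(w^t)$ in (1), and set $\xi_{-1}=\xi_0=(0,0)$.
2. Perform $\lceil C\alpha^{-1/2}\log(\kappa/P_t)\rceil$ steps of
$$z_i=\mathcal G\xi_i-(g/\gamma,0),\qquad \xi_{i+1}=\xi_i+\beta^2(\xi_i-\xi_{i-1})-\tfrac1{132}(z_i+8\mathcal Gz_i).$$
3. Set $w^{t+1}=w^t-x$, where $x$ is the first block of the last iterate.

**Remark 1 (Resources).** After the setup, a client computes one gradient, or one Hessian–vector product and one product with $A_j$, per round. With rank-$d$ surrogates it stores $O(dD)$ numbers. The server stores $O(D+s^2)$ numbers.

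## 5 Convergence Analysis

We keep the two standing assumptions of FN-NOW.

**Assumption 1.** The losses are twice differentiable, and $\nabla^2F\succeq\upsilon I$ with $\upsilon>0$.

**Assumption 2.** $\nabla F$ is $L$-Lipschitz and $\nabla^2F$ is $M$-Lipschitz.

**Lemma 1 (Sketching error).** *Let $Z$ have $D$ rows, and let $K=Z^\top Z+\gamma I$. If $s\ge C(\operatorname{tr}(Z^\top ZK^{-1})+\log(e/\delta))$, then with probability at least $1-\delta$,*
$$\tfrac12K\preceq Z^\top SS^\top Z+\gamma I\preceq2K .$$

The proof is in Appendix A.1.

### 5.1 Convergence Analysis for FN-POOL

**Theorem 1 (Convergence of FN-POOL).** *Under Assumptions 1 and 2, let*
$$M\|w^0-w^*\|\le\upsilon,\qquad\gamma\ge\lambda+\rho+2\upsilon,\qquad s\ge C(d_\gamma+\log(e/\delta)).$$
*With probability at least $1-\delta$, simultaneously for all $t$ and all tolerances $P_t\in(0,\frac14]$,*
$$\|w^{t+1}-w^*\|\le P_t\|w^t-w^*\|+\frac M{2\upsilon}\|w^t-w^*\|^2 .\tag{2}$$
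*Step $t$ uses $O(\sqrt{\gamma/\upsilon}\,\log(\kappa/P_t))$ rounds.*

The proof is in Appendix B. No gradient similarity, Hessian similarity or minimum sample size is assumed, and $\rho$ may be large.

**Theorem 2 (Convergence rate of FN-POOL).** *In the setting of Theorem 1, let $\varepsilon\le1/16$.*

*(a) The bound $\|w^t-w^*\|\le\varepsilon\|w^0-w^*\|$ is reached in*
$$O\Big(\frac{s^2}D+\sqrt{\frac\gamma\upsilon}\Big[\log\frac1\varepsilon+\log\kappa\,\log\log\frac1\varepsilon\Big]\Big)\ \text{rounds.}\tag{3}$$

*(b) A variant with two sketches needs only $s\ge C(d'_\gamma+\log(e/\delta))$. The second term of (3) then gains a factor $\log^2\kappa$.*

*(c) Suppose every $A_j$ has rank at most $d$ and error at most $\rho$, and $\|\nabla^2f_j(w^0)-\nabla^2f(w^0)\|\le\Gamma$. For suitable $\gamma$ and $s$, the count (3) is*
$$\tilde O\Big(1+\frac{d^2}D+\sqrt{\frac{\lambda+\rho}\upsilon}+\Big(\frac{d^2}D\Big)^{1/5}\Big(\frac\Gamma\upsilon\Big)^{2/5}\Big).$$

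The proof is in Appendix C. For quadratics $M=0$, so both theorems hold from any starting point.

### 5.2 Optimality

Lower bounds require finite messages. In this subsection, a reply is an element of a fixed abelian group of order at most $2^B$, where $B=\lceil D\log^5D\rceil$. An example is an integer vector under modular addition. Broadcasts, local computation and local memory are unrestricted.

We normalize $\lambda=1$, take $D$ large, and consider $m\le D^{10}$ equally weighted clients with
$$f_j(w)=\tfrac12w^\top H_jw-b_j^\top w,\qquad H_j\succeq0,\qquad\|b_j\|\le1 .$$
Write $\bar H=\frac1m\sum_jH_j$. A protocol *solves* a class if, on every instance, it returns a point within $D^{-3}$ of $w^*$ with probability at least $2/3$. The *round complexity* is the least positive number of rounds that suffices for every $m$.

**Theorem 3 (Every client spectrum).** *Let $D^{10}\ge\sigma_1\ge\dots\ge\sigma_D\ge0$ and $\Gamma\ge0$. Put*
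$$\bar\sigma_i=\min\{\sigma_i,\Gamma\},\qquad n(\gamma)=\frac1\gamma\sum_{i:\,\bar\sigma_i>\gamma}\bar\sigma_i .$$
*The class defined by $\lambda_i(H_j)\le\sigma_i$ and $\|H_j-\bar H\|\le\Gamma$ for all $i,j$ has round complexity $\tilde\Theta(T^*)$, where*
$$T^*=\min\Big\{D,\ \inf_{\gamma\ge1}\Big(\sqrt\gamma+\frac{n(\gamma)^2}D\Big)\Big\}.$$

The FN-NOW setting has $d$ eigenvalue bounds at least $\Gamma$ and all others equal to $\rho\le\Gamma$. Then $n(\gamma)$ is at least $D$ below $\rho$, equals $d\Gamma/\gamma$ on $[\rho,\Gamma)$, and vanishes afterwards. Hence
$$T^*\asymp\min\big\{D,\ 1+\sqrt\Gamma,\ 1+\sqrt\rho+(d^2\Gamma^2/D)^{1/5}\big\}.$$
The exponents $1/5$ and $2/5$ in Theorem 2(c) are therefore sharp.

**Theorem 4 (Global Schatten bounds).** *Fix $p\in(0,2]$, and suppose $\theta=(\tau^{2p}/D)^{1/(1+4p)}\le D$. The class defined by $\operatorname{tr}\bar H^p\le\tau^p$ has round complexity $\tilde\Theta(1+\theta)$. This remains true if the server sees every reply separately.*

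Both theorems are proved in Appendix D.

### 5.3 Theoretical Comparisons

**Table 1:** Rounds on quadratics in the setting of Theorem 2(c), with $\upsilon=\lambda$ and $d\le\sqrt D$. Logarithms and additive constants are omitted.

| Method | Rounds | Further requirement |
|---|---|---|
| FN-NOW | $1$ | $\Gamma,\rho<\lambda$; common minimizer |
| Accelerated gradient | $\sqrt{L/\lambda}$ | none |
| DiSCO; Kovalev et al. | $\sqrt{\Gamma/\lambda}$ | none |
| Liu et al., run on $F$ | $d+\sqrt{\rho/\lambda}+(d\Gamma/\lambda)^{1/3}$ | none |
| Uploading the rank-$d$ factors | $d+\sqrt{\rho/\lambda}$ | separate replies |
| **FN-POOL** | $\sqrt{\rho/\lambda}+(d^2/D)^{1/5}(\Gamma/\lambda)^{2/5}$ | shared random bits |

For example, take $d=\Gamma/\lambda=\sqrt D$, $\rho\le\lambda$ and $L\ge\Gamma$. FN-POOL needs polylogarithmically many rounds, while every other applicable entry is at least $D^{1/4}$.

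In the setting of Theorem 4, the optimal gradient complexity is $T_g=\tau^{p/(1+2p)}$ up to logarithms (Liu et al., 2023). Our rate is $\theta=T_g\,(T_g/D)^{1/(1+4p)}$. It is polynomially smaller whenever $T_g$ is polynomially smaller than $D$.

## 6 Conclusion

Pooling two-sided sketches removes the heterogeneity restrictions of FN-NOW and yields round counts that are optimal up to logarithms. As with FN-NOW, the guarantee for non-quadratic losses is local. The algorithm also needs bounds on the spectral parameters. The results are theoretical, and we have not optimized constants or run experiments.

## References

- Anonymous. FN-NOW: A communication-efficient Newton-type federated learning via low-rank Hessian approximation. Manuscript under review.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- N. Dal Fabbro, S. Dey, M. Rossi, L. Schenato. SHED: A Newton-type algorithm for federated learning based on incremental Hessian eigenvector sharing. *Automatica*, 2024.
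- R. Dembo, S. Eisenstat, T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.*, 1982.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- M. Dereziński, C. Musco, J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. SODA, 2025.
- M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
- S. Gupta et al. FLeNS: Federated learning with enhanced Nesterov-Newton sketch. IEEE BigData, 2024.
- V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.
- D. Kovalev et al. Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS, 2022.
- J. Li, Y. Liu, W. Wang. FedNS: A fast sketching Newton-type algorithm for federated learning. AAAI, 2024.
- Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
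- X. Mao, G. Yang, J. Zhang. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. arXiv:2411.10996, 2024.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- D. Silvester, A. Wathen. Fast iterative solution of stabilised Stokes systems, Part II. *SIAM J. Numer. Anal.*, 1994.
- Y. Sokolov et al. Application of optimal inexact second-order acceleration to distributed stochastic optimization under statistical similarity. arXiv:2609.21878, 2026.
- J. Wang, J. Lee, M. Mahdavi, M. Kolar, N. Srebro. Sketching meets random projection in the dual. *Electron. J. Stat.*, 2017.
- L. Zhang, M. Mahdavi, R. Jin, T. Yang, S. Zhu. Random projections for classification: A recovery approach. *IEEE Trans. Inf. Theory*, 2014.
- Y. Zhang, L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. ICML, 2015.

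## A Auxiliary Lemmas

### A.1 Proof of Lemma 1

We use the following consequence of Koltchinskii & Lounici (2017). Take $s$ independent copies of a linear image of a random sign vector, with covariance $\Sigma\preceq I$. For $u\ge1$ and $s\ge\operatorname{tr}\Sigma+u$, their empirical second moment satisfies
$$\|\hat\Sigma-\Sigma\|\le C\sqrt{(\operatorname{tr}\Sigma+u)/s}$$
with probability at least $1-e^{-u}$.

Apply this to the columns of $\sqrt sK^{-1/2}Z^\top S$. It gives $\|K^{-1/2}Z^\top(SS^\top-I)ZK^{-1/2}\|\le\frac12$. ∎

### A.2 Polyak's Heavy-Ball Iteration

**Lemma 2.** *Let $\mathcal T$ be self-adjoint in some inner product, with spectrum in $[\alpha,1]$, and let $\beta=1-\sqrt\alpha$. Starting from $\xi_{-1}=\xi_0=0$, the iteration*
$$\xi_{i+1}=\xi_i+\beta^2(\xi_i-\xi_{i-1})-\mathcal T(\xi_i-\xi^*)$$
*satisfies $\|\xi_i-\xi^*\|\le(2i+1)\beta^i\|\xi^*\|$. Errors of norm at most $\omega$ per step add at most $\omega/\alpha$.*

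*Proof.* For an eigenvalue $\theta\in[\alpha,1]$, both roots of $z^2-(1+\beta^2-\theta)z+\beta^2$ have modulus $\beta$. The solution with $h_{-1}=0$, $h_0=1$ thus obeys $|h_i|\le(i+1)\beta^i$. The initial error is multiplied by $h_i-\beta^2h_{i-1}$, and $\sum_i|h_i|\le1/\alpha$. ∎

## B Proof of Theorem 1

Put $Z=A^{1/2}$, $K=A+\gamma I$ and $\tilde K=ZSS^\top Z+\gamma I$. We work on the event $\frac12K\preceq\tilde K\preceq2K$ of Lemma 1.

Assume inductively that $e_t:=\|w^t-w^*\|\le e_0$. Then $H=\nabla^2F(w^t)$ satisfies $H\succeq\upsilon I$ and
$$\|H-A\|\le2Me_0+\lambda+\rho\le\gamma .$$

**The saddle-point system.** Define
$$\mathcal M=\begin{pmatrix}H-A&Z\\Z&-I\end{pmatrix},\qquad\mathcal B=\operatorname{diag}(\gamma I,\tilde K/\gamma),\qquad\mathcal B_0=\operatorname{diag}(\gamma I,K/\gamma).$$
The solution of $\mathcal M\xi=(g,0)$ is $\xi^*=(x^*,Zx^*)$, where $x^*=H^{-1}g$. By the Woodbury identity,
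$$\gamma\tilde K^{-1}Zr=Z\big(r-S(W+\gamma I)^{-1}S^\top Ar\big).$$
So the map $(x,y)\mapsto(x,Zy)$ carries $\mathcal G$ to $\mathcal B^{-1}\mathcal M$. We analyze the images of the iterates under this map.

**Its spectrum.** For $\xi=(x,u)$,
$$|\xi^\top\mathcal M\xi|\le\gamma\|x\|^2+2\|x\|\|Zu\|+\|u\|^2\le2\xi^\top\mathcal B_0\xi\le4\xi^\top\mathcal B\xi .\tag{4}$$
For $\chi=(p,z)$, block elimination gives
$$\chi^\top\mathcal M^{-1}\chi=(p+Zz)^\top H^{-1}(p+Zz)-\|z\|^2 .\tag{5}$$
Let $a=\|p\|^2/\gamma$ and $b=\gamma z^\top K^{-1}z$. Then $a+b=\chi^\top\mathcal B_0^{-1}\chi$ and $\|K^{-1}Zz\|^2\le b/\gamma$.

With $K$ in place of $H$, the right side of (5) equals $p^\top K^{-1}p+2p^\top K^{-1}Zz-b$. This has absolute value at most $2(a+b)$.

Next, $\Delta=K-H$ satisfies $0\preceq\Delta\preceq2\gamma I$, so
$$0\preceq H^{-1}-K^{-1}=K^{-1}(\Delta+\Delta H^{-1}\Delta)K^{-1}\preceq(6\gamma^2/\upsilon)K^{-2}.$$
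Also $\|K^{-1}(p+Zz)\|^2\le2(a+b)/\gamma$. Hence (5) lies between $-2(a+b)$ and $14(\gamma/\upsilon)(a+b)$. Using $\mathcal B_0^{-1}\preceq2\mathcal B^{-1}$ and (4), we obtain
$$\operatorname{spec}(\mathcal B^{-1}\mathcal M)\subset[-4,-\tfrac14]\cup[\tfrac\upsilon{28\gamma},4].$$

**The inner loop.** The polynomial $\phi(\theta)=\theta(1+8\theta)/132$ maps both intervals into $[\alpha,1]$. The inner loop is the iteration of Lemma 2 with $\mathcal T=\phi(\mathcal B^{-1}\mathcal M)$, in the $\mathcal B$ inner product. Moreover,
$$\gamma\|x-x^*\|^2\le\|\xi-\xi^*\|_{\mathcal B}^2,\qquad\|\xi^*\|^2_{\mathcal B}\le3\|K\|^2\|x^*\|^2/\gamma,\qquad\|K\|\le L+2\gamma .$$
The prescribed number of steps, at two rounds each, therefore gives $\|x-x^*\|\le\frac23P_t\|x^*\|$.

**The Newton step.** Taylor's formula gives $\|w^t-x^*-w^*\|\le Me_t^2/(2\upsilon)$. In particular $\|x^*\|\le\frac32e_t$, and (2) follows. Since (2) implies $e_{t+1}\le\frac34e_t$, the induction closes. ∎

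## C Proof of Theorem 2

**(a)** Let $\zeta_t=(3/4)^{2^t-1}$ and $P_t=\zeta_t/4$. If $e_t\le\zeta_te_0$, then (2) gives $e_{t+1}\le\frac34\zeta_t^2e_0=\zeta_{t+1}e_0$. Thus $O(\log\log(1/\varepsilon))$ steps suffice, and over these steps $\sum_t\log(1/P_t)=O(\log(1/\varepsilon))$.

**(b)** Apply Lemma 1 with $Z=A$ at level $\gamma^2$. The matrix $K_2=ASS^\top A+\gamma^2I$ is then within a factor $4$ of $K^2$ in the semidefinite order.

Draw an independent sketch $S'$ with $O(s)$ columns, and aggregate $W'=S'^\top AS$. Apply Lemma 1 again with $Z=AS$, whose trace term is at most $s$. It shows that $W'^\top W'+\gamma^2I$ is within a factor $2$ of $K_3=S^\top A^2S+\gamma^2I$. We allot failure probability $\delta/2$ to each sketch.

With a constant-factor symmetric preconditioner, $O(\log(1/\eta))$ Richardson steps from zero apply a fixed symmetric matrix within $1\pm\eta$ of the inverse. We use this twice, with $\eta=1/(C\kappa^2)$.

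First, approximate $K_3^{-1}$, at two rounds per step, and substitute the result into
$$K_2^{-1}=\gamma^{-2}(I-ASK_3^{-1}S^\top A).$$
Since $ASK_3^{-1}S^\top A\preceq I$, the error has norm at most $\eta/\gamma^2$. This yields a constant-factor preconditioner for $K^2$.

Second, use that preconditioner to apply a symmetric $Y$ within $1\pm\eta$ of $K^{-2}$. Then $\|KY-K^{-1}\|\le\eta/\gamma$. So $Y'=\frac12(KY+YK)$ is within a factor $2$ of $K^{-1}$, and applying it costs $O(\log^2\kappa)$ rounds.

Finally, $H\preceq K\preceq(3\gamma/\upsilon)H$. The operator $\frac12Y'H$ is self-adjoint in the $H$ inner product, with spectrum in $[\upsilon/(12\gamma),1]$. Use Lemma 2 with this operator as the inner loop. The rest of the proof is unchanged.

**(c)** Let $\Pi$ project onto $\ker A_1$. By eigenvalue interlacing,
$$d_\gamma\le d+\frac1\gamma\sum_jp_j\operatorname{tr}(\Pi A_j\Pi).\tag{6}$$
Each $\Pi A_j\Pi=\Pi(A_j-A_1)\Pi$ has rank at most $d$ and norm at most $2(\Gamma+\rho)$. Hence $d_\gamma\le3d+2d\Gamma/\gamma$. Substitute
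$$\gamma=\lambda+\rho+2\upsilon+\upsilon\big(d^2\Gamma^2/(D\upsilon^2)\big)^{2/5}$$
into (3). ∎

## D Proofs of Theorems 3 and 4

The lower bounds use the following tool, proved in Appendix E.

**Lemma 3.** *Let $1\le k\le D\le B$ and $\ell=\lceil2\log_2D\rceil$. Consider $2\ell$ clients whose matrices $0\preceq H_j\preceq\Lambda I$ are supported on the first $k$ coordinates. Every $T$-round protocol that solves this class, even with separate $B$-bit replies, satisfies*
$$T+1\ge c\,\ell^{-6}\min\{\sqrt\Lambda,\ k^2/B\}$$
*for an absolute constant $c>0$.*

**Upper bound in Theorem 3.** Aggregating $\bar H$ takes $D$ rounds. It remains to treat $1\le\gamma\le D^2$.

If $\gamma\ge\Gamma$, then $H=\bar H+I$ satisfies $H\preceq H_1+(1+\gamma)I\preceq3\gamma H$. As in DiSCO, client 1 applies the inverse of the middle matrix while the others reply zero. Lemma 2 gives $\tilde O(\sqrt\gamma)$ rounds.

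If $\gamma<\Gamma$, let $d=\#\{i:\sigma_i>\gamma\}\le n(\gamma)$, and let $A_j$ be the best rank-$d$ approximation of $H_j$. Then $\rho\le\gamma$ and $\|A_j-A_1\|\le3\Gamma$. So the $i$-th eigenvalue of $\Pi A_j\Pi$ is at most $3\bar\sigma_i$ for $i\le d$, and zero afterwards. By (6), $d_{4\gamma}\le2n(\gamma)$. One step of Theorem 1 from $w^0=0$, at level $4\gamma$, solves the problem in $\tilde O(\sqrt\gamma+n(\gamma)^2/D)$ rounds.

**Upper bound in Theorem 4.** Take $A_j=H_j$. Since $p\le2$, we have $d'_\gamma\le(\tau/\gamma)^p$. Use one step of the variant in Theorem 2(b), with $\gamma=3(1+\theta)^2$.

**Finite precision.** Round every uploaded entry to a multiple of $\omega$. All problem parameters are polynomial in $D$, and the norms used in Lemma 2 are polynomially equivalent to the Euclidean norm.

In Algorithm 1 we have $\|A_jr\|^2\le m\|A_j\|\|Zr\|^2$. So, as long as the images $(x,Zy)$ are polynomially bounded, all replies are too. Rounding the replies and $W$ then perturbs a step by at most $\omega D^{O(1)}$. By Lemma 2 and induction, a sufficiently small $\omega=D^{-O(1)}$ preserves both boundedness and the final accuracy. The same reasoning covers the other two protocols for Theorem 3.

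One application of $Y'$ consists of $O(\log^2D)$ linear operations of polynomial norm, so $O(\log^3D)$ bits per entry suffice there. In every case a reply fits in $B$ bits.

**Lower bound in Theorem 3.** We may assume $T^*\ge2$. Put $\gamma=(T^*/2)^2$. By the definition of $T^*$, we have $n(\gamma)^2\ge DT^*/2$. Comparison with the harmonic series gives an index $d$ with
$$\bar\sigma_d>\gamma,\qquad d\bar\sigma_d\ge\gamma n(\gamma)/(1+\ln D).$$
Set $J=\min\{D,\lfloor\bar\sigma_d/\gamma\rfloor\}$ and $k=\min\{D,dJ\}$. Since $T^*\le D$, we get $k^2=\Omega(DT^*/\log^2D)$.

Take any instance of Lemma 3 with $\Lambda=\gamma$. Split the spectral decomposition of each $H_j$ into $J$ pieces of rank at most $d$, some possibly zero. Give $J$ times each piece, together with $b_j$, to a new client.

The objective is unchanged. Each new Hessian has rank at most $d$ and norm at most $\bar\sigma_d\le\Gamma$, so the new instance lies in the class of Theorem 3. An original client can simulate its $J$ new clients and send the sum of their replies in $B$ bits. Lemma 3 therefore gives $T+1=\tilde\Omega(T^*)$.

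**Lower bound in Theorem 4.** We may assume $\theta\ge1$. Apply Lemma 3 with $k=\lfloor\sqrt{D\theta}\rfloor$ and $\Lambda=\theta^2$. These instances satisfy $\operatorname{tr}\bar H^p\le k\Lambda^p\le\tau^p$. ∎

## E Proof of Lemma 3

Notation introduced here is local to this appendix. The solution of the hard instance is a resolvent of an orthogonal matrix applied to a vector. We show that the resolvent of the publicly known part grows too slowly to reach it.

Suppose the bound fails for a sufficiently small $c$. Put $N=\ell(T+1)/c$, $q=1-1/N$ and $n=\lfloor k/(2\ell)\rfloor$. Since $k^2/B\le k$,
$$n\ge\ell^4N/4,\qquad4\ell^3N^2\le\Lambda,\qquad TB\le16c\,n^2/\ell^4 .\tag{7}$$
All constants below are independent of $c$.

We will use one concentration bound. Let $\xi$ be uniform on the unit sphere of a subspace of dimension $n'\ge n/2$. For a contraction $\Theta$ of rank at most $\eta n/8$,
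$$\Pr(\|\Theta\xi\|^2>\eta)\le e^{-\eta n/16}.\tag{8}$$
Indeed, for a standard Gaussian $g$ in that subspace, Jensen's inequality gives $\mathbb Ee^{n'\|\Theta\xi\|^2/4}\le\mathbb Ee^{\|\Theta g\|^2/4}\le2^{\operatorname{rank}\Theta/2}$. Now apply Markov's inequality.

### E.1 The Instance

Let $m=2\ell$, and give client $j$ an independent Haar matrix $U_j\in O(n)$. Split the first $mn$ coordinates into blocks $w_1,\dots,w_m$, with $w_0=w_m$. Define $(\mathcal Uw)_j=U_jw_{j-1}$.

Put $r=q^{1/\ell}$ and $h=mr/(1-r)^2\le2\ell^3N^2$. Fix a unit vector $v$ in block $m$, and set
$$f_j(w)=\tfrac h2\|w_j-U_jw_{j-1}\|^2-b_j^\top w,\qquad b_m=\tfrac12(I-r\mathcal U)^\top v,\qquad b_j=0\ \ (j<m).$$
Each $f_j$ depends only on $U_j$, and $\|H_j\|=2h\le\Lambda$. On these coordinates,
$$\nabla^2F=\frac{(I-r\mathcal U)^\top(I-r\mathcal U)}{(1-r)^2},\qquad w^*=\frac{(1-r)^2}{2m}(I-r\mathcal U)^{-1}v .$$

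Divide the clients into two *teams*, with products $Q_1=U_\ell\cdots U_1$ and $Q_2=U_m\cdots U_{\ell+1}$. Let $U(x,y)=(Q_2y,Q_1x)$ on $\mathbb R^{2n}$, and identify $v$ with $(v,0)$. After rescaling, blocks $m$ and $\ell$ of $w^*$ form
$$x^*=(I-qU)^{-1}v .$$
When the protocol succeeds, the same rescaling of its output gives $\hat x$ with $\|\hat x-x^*\|\le4\ell^3N^2D^{-3}\le1/(8N)$.

Let $\varphi=qv^\top(I-qU(I-vv^\top))^{-1}Uv$. By the Sherman–Morrison formula,
$$(1-q^2)\|x^*\|^2=2v^\top x^*-1=\frac{1+\varphi}{1-\varphi}.$$
The substitution $U\mapsto U(I-2vv^\top)$ preserves the law of $U$ and negates $\varphi$. It thus replaces this positive number by its reciprocal. Consequently
$$\Pr(\|x^*\|^2\ge N/2)\ge\tfrac12 .\tag{9}$$

### E.2 An Enlarged Transcript

Make all random bits and messages public. We will publish further items, each a function of earlier items and a single $U_j$. The $U_j$ therefore remain conditionally independent.

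To publish the *path* of a vector is to publish its successive images and preimages under all matrices of its team. Once paths are complete, each $U_j$ is known on a subspace, and within a team these subspaces map onto one another.

Let $V_j$ be the restriction of $U_j$ to the orthogonal complement of its known subspace. Let $\mu_j$ be its conditional law, and $\nu_j$ the Haar law on isometries between the corresponding complements. Put
$$\Phi=\sum_j\mathrm{KL}(\mu_j\|\nu_j),$$
which is initially zero. By the chain rule, a $B$-bit message raises $\mathbb E\Phi$ by at most $B$. Publishing an image or preimage does not raise it, because a Haar law conditioned on that answer is Haar on the smaller complements.

A *test* for client $j$ consists of at most $\ell$ adaptive queries $V_je$ or $V_j^\top f$, together with an event $E$ determined by the answers such that $\nu_j(E)\le e^{-n/(64\ell)}$. Call the client *regular* if $\mu_j(E)\le\delta_0:=n^{-5}$ for every test.

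To *regularize* a team, repeat the following while one of its clients has a test with $p=\mu_j(E)>\delta_0$. The client announces whether $E$ occurs. If it does, which we call a *hit*, the client publishes the answers and the team completes their paths.

This terminates almost surely: each trial hits with probability above $\delta_0$, and each hit enlarges the known subspaces. Tests can be selected measurably. Indeed, the absolutely continuous laws are separable in total variation and each condition $\mu(E)>\delta_0$ is open, so a countable list of tests suffices.

Write $\mu_E$ for $\mu$ conditioned on $E$. The identity
$$\mathrm{KL}(\mu\|\nu)=p\Big[\ln\frac p{\nu(E)}+\mathrm{KL}(\mu_E\|\nu_E)\Big]+(1-p)\big[\ln(1-p)+\mathrm{KL}(\mu_{E^c}\|\nu)\big]$$
shows that a trial lowers $\mathbb E\Phi$ by at least
$$p\big(n/(64\ell)-5\ln n-1\big)\ge pn/(128\ell).$$

Divide each round into two *turns*. In a turn, one team's messages are published and that team is regularized. Add two final turns, in which each team publishes the path of its component of $\hat x$ and is regularized. There are $t_*=2T+2$ turns, and all clients are regular after each.

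Since $\Phi\ge0$, the expected number of hits is at most $256\ell^2TB/n$. Each hit adds at most $\ell$ known dimensions. Call a history *small* if each team's known dimension is at most $n/(32\ell)$. By (7) and Markov's inequality, all histories are small with probability at least $0.99$.

### E.3 Unknown Directions Are Spread Out

Condition on a small history between turns, and consider team 1. The argument for team 2 is identical.

Let $X=V_\ell\cdots V_1$. Let $e_0,\dots,e_{\ell-1}$ be orthonormal vectors in its domain, with $e_i$ determined by the $\sigma$-field $\mathcal F_i$ of the paths of $e_0,\dots,e_{i-1}$. These paths are used only in the analysis. We claim that $f_i=Xe_i$ satisfies
$$\mathbb E\big\|\mathbb E[f_i\mid\mathcal F_i]\big\|\le2/n,\qquad\mathbb E\big\|\mathbb E[f_if_i^\top\mid\mathcal F_i]\big\|\le66/n .\tag{10}$$

Call $j$ *bad* if there are a unit vector $f$ in the range of $V_j$, orthogonal to its earlier answers, and a projector $\Pi$ of rank at most $n/32$ with
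$$\mathbb E\big[\|\Pi V_j^\top f\|^2\mid\mathcal F_i\big]>\tfrac12 .$$
Choose such witnesses measurably from a countable dense family.

With the other matrices fixed, $\mathcal F_i$ is generated by $i<\ell$ queries to $V_j$. Append the query $V_j^\top f$. By (8), the event "$j$ is bad and $\|\Pi V_j^\top f\|^2>\frac14$" defines a test, so its probability is at most $\delta_0$. When $j$ is bad, its probability given $\mathcal F_i$ is at least $\frac14$. Hence $\Pr(j\text{ is bad})\le4\delta_0$.

Now condition on $\mathcal F_i$, with no $j$ bad. The $V_j$ remain independent. Put $y_j=V_j\cdots V_1e_i$ and $\Sigma_j=\mathbb Ey_jy_j^\top$. Rank-one projectors give $\|\mathbb Ey_j\|\le2^{-1/2}\|\mathbb Ey_{j-1}\|$.

Since $\operatorname{tr}\Sigma_{j-1}=1$, at most $n/32$ of its eigenvalues exceed $32/n$. Taking $\Pi$ to project onto their eigenvectors gives
$$\|\Sigma_j\|\le\tfrac12\|\Sigma_{j-1}\|+32/n .$$
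As $2^{-\ell}\le n^{-2}$, we get $\|\mathbb Ey_\ell\|\le1/n$ and $\|\Sigma_\ell\|\le65/n$. The bad cases contribute at most $4\ell\delta_0\le1/n$, which proves (10).

### E.4 The Effect of Revealing One Team

Keep the same history. Let $\hat U$ equal $U$ on the two known subspaces and vanish on their complement. Extend $X$ by zero to $\mathbb R^{2n}$, and let $\Pi_{\rm in}=X^\top X$ and $\Pi_{\rm out}=XX^\top$. These two projectors are determined by the history. Define
$$R=(I-q\hat U)^{-1},\qquad G=R+R^\top-I .$$
Define $R^+,G^+$ in the same way from the contraction $\hat U+X$. Both resolvents have norm at most $N$.

The identities $G=R^\top(I-q^2\hat U^\top\hat U)R=R(I-q^2\hat U\hat U^\top)R^\top$ give
$$R^\top\Pi_{\rm in}R\preceq G,\qquad R\Pi_{\rm out}R^\top\preceq G,\qquad0\preceq G\preceq2NI .\tag{11}$$
Likewise $G^+\succeq0$.

Let $\Theta=\Pi_{\rm in}R\Pi_{\rm out}$. Since $\Pi_{\rm out}R=\Pi_{\rm out}$, (11) gives $\|\Theta\|\le1$. Also $\Theta=q\Pi_{\rm in}\hat UR\Pi_{\rm out}$, so its rank is at most the other team's known dimension, hence at most $n/(32\ell)$. The resolvent identity gives
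$$R^+-R=RYR,\qquad Y:=qX+q^2XR^+X=qX+qY\Theta X .$$
Here $Y=\Pi_{\rm out}Y\Pi_{\rm in}$ and $\|Y\|\le n$. We show that, for every fixed $x$,
$$\|\mathbb EY\|\le\zeta:=C\ell^3/n,\qquad\mathbb E[Yxx^\top Y^\top]\preceq(C\ell/n)\|x\|^2I .\tag{12}$$

Fix unit vectors $u$ and $x_0\in\operatorname{range}\Pi_{\rm in}$, and put $x_{i+1}=\Theta Xx_i$. Then $\|x_i\|\le1$ and
$$Yx_0=\sum_{i<\ell}q^{i+1}Xx_i+q^\ell Yx_\ell .\tag{13}$$
Choose the $e_i$ by Gram–Schmidt so that $x_i\in\operatorname{span}(e_0,\dots,e_i)$. If no new direction appears, choose one by a fixed rule. The projector $J=\sum_{i<\ell}f_if_i^\top$ satisfies $\mathbb E\|Ju\|^2\le66\ell/n$ by (10).

*Second moment.* With the other matrices fixed, the event $\|\Theta f_i\|^2>1/(4\ell)$ defines a test for $V_\ell$, by (8). So $\|\Theta J\|\le\frac12$ except with probability $\ell\delta_0$. Outside this exception, $\|x_i\|\le2^{-i}$ for $i\le\ell$. Hence
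$$\mathbb E\|Yx_\ell\|^2\le n^2(4^{-\ell}+\ell\delta_0)\le2/n^2 .$$
The sum in (13) lies in the range of $J$. Its norm is at most $2$ outside the exception, and at most $\ell$ always. Thus $\mathbb E(u^\top Yx_0)^2\le C\ell/n$.

*First moment.* Let $E_i$ project onto $\operatorname{span}(e_0,\dots,e_{i-1})$. Write $x_i=a_ie_i+x_i'$ with $x_i'=E_ix_i$. Then
$$\|x'_{i+1}\|\le\|x_i'\|+\|E_{i+1}\Theta f_i\| .$$
The projector $E_{i+1}$ is $\mathcal F_i$-measurable and has rank at most $\ell$. By (10), the last term has second moment at most $66\ell/n$. Therefore $\mathbb E\|x_i'\|^2\le66\ell^3/n$.

Since $a_i$ is $\mathcal F_i$-measurable,
$$|\mathbb E\,u^\top Xx_i|\le2/n+\mathbb E\big[\|Ju\|\|x_i'\|\big]\le(2+66\ell^2)/n .$$
Summing in (13) completes the proof of (12).

Combining (11) and (12), we obtain
$$(1-2\zeta)G\preceq\mathbb EG^+\preceq(1+2\zeta)G,\tag{14}$$
$$\|(\mathbb ER^+-R)v\|\le\zeta\sqrt{2N\,v^\top Gv},\qquad\mathbb E\|(R^+-R)v\|^2\le\frac{C\ell}n(v^\top Gv)\operatorname{tr}G .\tag{15}$$

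### E.5 Completion of the Proof

Let $R_t,G_t$ be these matrices after turn $t$, and let $I_t$ indicate that the history is small. Put
$$\Psi_t=v^\top G_tv+\operatorname{tr}G_t/(2n),\qquad\Psi_0=2 .$$
During a team's turn, the other team's known subspace does not change. So the random matrix $R^+$ of the speaking team is *the same before and after its turn*. Applying (14) at both times and using $G^+\succeq0$ gives
$$\mathbb E[I_{t+1}\Psi_{t+1}\mid\text{history at }t]\le\frac{1+2\zeta}{1-2\zeta}\,I_t\Psi_t .$$
By (7), $t_*\zeta=O(c)$, so the product of these factors is at most $2$. The maximal inequality for nonnegative supermartingales gives $\Pr(\max_tI_t\Psi_t>400)\le0.01$.

Let $\mathcal A_t$ be the event that all histories up to turn $t$ are small and have $\Psi\le400$. Then $\Pr(\mathcal A_{t_*})\ge0.98$. Put
$$\psi_t=\big(\mathbb E[\|R_tv\|^2\mathbf 1_{\mathcal A_t}]\big)^{1/2},\qquad b=\zeta\sqrt{800N}.$$
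Apply (15) and Jensen's inequality after the turn. Then apply (15) and the bias–variance decomposition before it. This gives
$$\psi_{t+1}\le\big(\mathbb E[\|R^+v\|^2\mathbf 1_{\mathcal A_t}]\big)^{1/2}+b\le\sqrt{(\psi_t+b)^2+C\ell}+b .$$
By induction $\psi_t\le\sqrt{1+C\ell t}+2tb$. Therefore
$$\psi_{t_*}^2=O(cN).\tag{16}$$

On the other hand, the last two turns ensure $\hat U\hat x=U\hat x$. Hence
$$R_{t_*}v=\hat x-R_{t_*}(I-qU)(\hat x-x^*).$$
By (9), with probability at least $\frac23+\frac12+0.98-2>\frac18$, the protocol succeeds, $\|x^*\|^2\ge N/2$, and $\mathcal A_{t_*}$ holds. On this event,
$$\|R_{t_*}v\|\ge\sqrt{N/2}-\frac{1+2N}{8N}\ge\sqrt{N/8}.$$
Thus $\psi_{t_*}^2\ge N/64$, which contradicts (16) for small $c$. ∎
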